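# OVERPARAMETRIZED TWO-LAYER NEURAL NETWORKS: DISTRIBUTION-FREE RATES JOINTLY IN SAMPLE SIZE AND DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Lin showed that all global minima of a wide two-layer ReLU network with scaled variation regularization have risk $O(\sqrt{\log n/n})$. Later work obtained $O(n^{-(d+3)/(2d+3)}\log n)$, with an unspecified dependence on the dimension $d$. We bound the risk jointly in $n$ and $d$, for every design on the unit ball and with absolute constants. When $(d+1)^{5d}\le n$, the distribution-free minimax risk has the exact order $d^{-3/4}\sqrt{\log(d+1)}\,n^{-(d+3)/(2d+3)}$. The exact order is $n^{-1/2}$ as soon as $d\ge\exp(C\sqrt{\log n\log\log n})$, a threshold below every power of $n$. All global minima attain both orders. In the remaining dimensions they are optimal within a factor $\min(d,\log n)^{1/4}$. The main tool is an incidence inequality for two arbitrary measures on the sphere.

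## 1. Introduction

Neural networks often have many inputs and more parameters than observations, and they still predict well. Wang and Lin (2021) studied this phenomenon for two-layer ReLU networks in the model
$$Y_i=f^*(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
with predictors in the unit ball of $\mathbb R^d$. Their Theorem 5.1 bounds the risk of every global minimum of a penalized least squares criterion by $O(\sqrt{\log n/n})$, at any width $m\ge n+1$.

For fixed $d$, the optimal exponent is now known to be $(d+3)/(2d+3)$. The gain over $n^{-1/2}$ is only $n^{-3/(4d+6)}$, however, and a constant depending on $d$ can easily cancel it. This raises two questions. What is the optimal risk as a function of both $n$ and $d$? Do overparametrized networks attain it without assumptions on the design?

Our answers are summarized below for unit noise level and targets of norm at most one. Here $\ell=\min(d,\log n)$, and only absolute constants are omitted.

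| Dimension | Risk bound for all global minima and all designs | Minimax lower bound |
|---|---|---|
| $(d+1)^{5d}\le n$ | $d^{-3/4}\sqrt{\log(d+1)}\;n^{-\frac{d+3}{2d+3}}$ | the same |
| arbitrary | $\min(1,\sqrt d/\ell)\;n^{-\frac{d+3}{2d+3}}$ | the same times $\ell^{-1/4}$ |
| $\log d\ge C\sqrt{\log n\log\log n}$ | $n^{-1/2}$ | the same |

The first row is the main result. It includes all $d\le\log n/(5\log\log n)$, and hence every regime in which the rate beats $n^{-1/2}$ by more than a power of $\log n$. It has no logarithmic factor in $n$, and its prefactor tends to zero with $d$ even for the worst design. In the last row the upper bound follows from standard arguments, and the contribution is the lower bound. We do not close the gap in the second row.

### 1.1. Related work

Bach (2017) obtained bounds of order $n^{-1/2}$ by Rademacher complexity. Parhi and Nowak (2023) identified the exponent $(d+3)/(2d+3)$. The closest result to ours is due to Yang and Zhou (2024). They proved the bound $C_d\,n^{-(d+3)/(2d+3)}\log n$ for truncated overparametrized estimators under arbitrary designs. Li, Liu and Shi (2026) extended it to powers of the ReLU and sub-Gaussian noise, keeping the logarithm.

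Bounds that track the dimension have had larger powers of $n$. The revised version of Wang and Lin (2021) gives $\sqrt{d\log n/n}$ for wide networks. Liu, Dadi and Cevher (2024) obtain the exponent $(d+2)/(2d+2)$ for the $\ell_1$ path norm.

For fixed $d$, Siegel and Xu (2024) determined the metric entropy and Kolmogorov widths of the target class. Wu and Long (2022) studied how widths depend on $d$ under the uniform distribution on the sphere, where spherical harmonics are available.

Our proofs borrow several ideas:

- The incidence inequality uses the high–low method (Guth, Solomon and Wang, 2019; Cohen, Pohoata and Zakharov, 2024). It is related to the anticoncentration theorem of Rao and Yehudayoff (2022) on the discrete cube.
- Adaptive piecewise polynomial approximation goes back to Birman and Solomyak (1967).
- Packings of halfspaces were used for zonoids and ReLU networks by Matoušek (1996) and Siegel (2023).
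- The high-dimensional lower bound uses the sign approximation of parity of Aspnes et al. (1994). Daniely (2016) used the same device to prove hardness of learning halfspaces.

### 1.2. Organization of the paper

Section 2 sets up the problem. Sections 3 and 4 treat approximation and model complexity, and Section 5 gives the risk bounds. Section 6 discusses what remains open. All proofs are in the Appendices.

## 2. Preliminaries

### 2.1. Notations

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants whose values may change between occurrences. The relation $\asymp$ hides only such constants. We write $|\cdot|$ for the Euclidean norm, $\mathbb B^d$ for the unit ball of $\mathbb R^d$, and $\mathbb S^d$ for the unit sphere of $\mathbb R^D$, where $D=d+1$. A cap of radius $r$ is a set $\{z\in\mathbb S^d:|z-z_0|\le r\}$ with $z_0\in\mathbb S^d$. The norms of $L^2(\mu)$ and of its empirical version are $\|\cdot\|_\mu$ and $\|\cdot\|_n$. We also use the Fejér function
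$$\Phi(t)=\Big(\frac{\sin(t/2)}{t/2}\Big)^2=\int_{-1}^1(1-|\omega|)e^{i\omega t}\,d\omega\le\frac1{1+ct^2}.$$

### 2.2. Two-layer ReLU networks and the target function class

Let $\sigma(t)=\max(t,0)$, $\tilde x=(x,1)$ and $\phi_w(x)=\sigma(w\cdot\tilde x)$. A network of width $m$ and its scaled variation norm are
$$g(\theta;\cdot)=\sum_{k=1}^ma_k\phi_{w_k},\qquad\nu(\theta)=\sum_{k=1}^m|a_k||w_k|.$$
For a function on $\mathbb B^d$, let $\gamma(f)$ be the least total variation of a signed measure $\alpha$ on $\mathbb S^d$ with $f=\int\phi_w\,d\alpha(w)$. Put $\mathcal F_R=\{f:\gamma(f)\le R\}$. Then $\gamma(g(\theta;\cdot))\le\nu(\theta)$ and $\sup|f|\le\sqrt2\,\gamma(f)$.

This covers the targets of Wang and Lin. Indeed, for $|v|=1$, the function $\sigma(v\cdot x+b)-\sigma(b)$ has norm at most $1+\sqrt2$ if $|b|\le1$, and is linear or zero on $\mathbb B^d$ otherwise. Hence $\gamma(f)\le3\|f\|_{\mathcal R}+|f(0)|$ in their notation.

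### 2.3. Model and assumptions

We impose the following conditions on (1.1).

- (C.1) $f^*\in\mathcal F_R$.
- (C.2) The $X_i$ are independent draws from an arbitrary probability measure $\mu$ on $\mathbb B^d$.
- (C.3) The $\varepsilon_i$ are independent $N(0,\sigma_\varepsilon^2)$ variables, independent of the $X_i$.

The estimator $\hat\theta$ is any global minimizer of
$$J_n(\theta;\lambda_n)=\frac1{2n}\sum_{i=1}^n\{Y_i-g(\theta;X_i)\}^2+\lambda_n\nu(\theta).\tag{2.1}$$
Its output is not truncated. By homogeneity of the ReLU, the global minima under the ridge penalty $\frac{\lambda_n}2\sum_k(a_k^2+|w_k|^2)$ also minimize (2.1).

## 3. Approximation rates under arbitrary designs

We first approximate all neurons by a single linear space adapted to the design.

**Theorem 3.1.** *Let $d\ge2$ and $0<\rho\le D^{-3/2}$. For every finitely supported probability measure $\mu$ on $\mathbb B^d$, there is a subspace $V\subset L^2(\mu)$ such that*
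$$\dim V\le(C/\rho)^d,\qquad\sup_{w\in\mathbb S^d}\operatorname{dist}(\phi_w,V)\le C\rho^{3/2}D^{-5/4}.$$

The exponent $5/4$ can be understood as follows. On a cap of radius $\rho$, polynomials of degree $D$ resolve the kink of the ReLU to precision $\tau=\rho/D$. Under the uniform distribution, a fraction $\tau\sqrt D$ of the points lies within $\tau$ of the kink. The squared error is then $\tau^3\sqrt D$.

An arbitrary design may put much more mass near the kinks. The next lemma limits this effect using only the masses of caps. It applies to slabs that are $D$ times thinner than the caps.

**Lemma 3.2.** *Let $d\ge2$, $\Lambda\ge1$ and $0<\Lambda^2r\le D^{-1/2}$. Let $\mu,\mu'$ be measures on $\mathbb S^d$ of total mass at most one. Suppose that each gives mass at most $(\Lambda r)^d$ to every cap of radius $r$. Then*
$$(\mu\times\mu')\{(z,w):|z\cdot w|\le u\}\le C\Lambda^2\sqrt D\,u\qquad\text{for all }u\ge r/D.$$

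## 4. Complexity control by the scaled variation regularization

We split the noise into a part controlled by the squared loss and a part absorbed by the penalty. Below, $G$ is a standard Gaussian vector in the finite-dimensional space $L^2(\mu)$.

**Definition 4.1.** A pair $(N,\eta)$ with $N\ge1$ is *admissible* if, for every finitely supported probability measure $\mu$ on $\mathbb B^d$, there is a subspace $V\subset L^2(\mu)$ with $\dim V\le N$ and
$$\mathbb P\Big(\sup_{w\in\mathbb S^d}|\langle G,Q\phi_w\rangle|\le\eta\Big)\ge e^{-N}.$$
Here and below, $Q$ is the orthogonal projection onto $V^\perp$.

**Lemma 4.2.** *If $(N,\eta)$ is admissible, then for every such $\mu$ there is a random variable $A\ge0$ with $\mathbb EA^4\le CN^2$ and*
$$|\langle G,f\rangle|\le A\|f\|_\mu+\eta\gamma(f)\qquad\text{for all }f.$$

**Proposition 4.3.** *The pair $(N,\eta)$ is admissible in each of the following cases:*

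*(a) $N\ge1$ and $\eta=6$.*

*(b) $N\ge2$ and $\eta=C\sqrt d\,N^{-3/(2d)}/\min(d,\log N)$.*

*(c) $d\ge C$, $N\ge D^{2d}$ and $\eta=Cd^{-3/4}\sqrt{\log D}\,N^{-3/(2d)}$.*

## 5. Optimal generalization rates

Let $T=n\min(1,R^2/\sigma_\varepsilon^2)$ be the effective sample size, and assume $T\ge16$. Define
$$\ell=\min(d,\log T),\qquad\kappa_0=\min(1,\sqrt d/\ell),\qquad\kappa_1=d^{-3/4}\sqrt{\log(d+1)}.$$
Set $\kappa=\kappa_1$ if $(d+1)^{5d}\le T$, and $\kappa=\kappa_0$ otherwise. Finally, put
$$r_n=\kappa\,T^{-\frac{d+3}{2d+3}}.$$

**Theorem 5.1.** *There are absolute constants $C_0$ and $C$ with the following property. Assume (C.1)–(C.3), and let $\lambda_n=C_0Rr_n$ and $m\ge\min(n+1,2/r_n)$. Then every global minimizer of (2.1) satisfies*
$$\mathbb E\|g(\hat\theta;\cdot)-f^*\|_\mu^2\le CR^2r_n.$$

Since $r_n\le CT^{-1/2}$, this improves the rate of Wang and Lin in every dimension. For example, when $R=\sigma_\varepsilon=1$ and $d\asymp\log n$, it gives $(n\log n)^{-1/2}$ in place of $(\log n/n)^{1/2}$. Relative to Yang and Zhou (2024), it removes the logarithm and the truncation, and it replaces the unspecified constant by $C\kappa$.

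For the lower bounds, define the distribution-free minimax risk
$$\mathcal M_{n,d}=\sup_\mu\ \inf_{\hat f}\ \sup_{f^*\in\mathcal F_R}\mathbb E\|\hat f-f^*\|_\mu^2.$$
The estimator $\hat f$ is arbitrary and may depend on $\mu$.

**Theorem 5.2.** *Let $R\le\sigma_\varepsilon$, so that $T=nR^2/\sigma_\varepsilon^2$. There are absolute constants $c$ and $C_*$ such that:*

*(a) if $d\le\log T$, then $\mathcal M_{n,d}\ge cR^2\kappa_1T^{-(d+3)/(2d+3)}$;*

*(b) for every $d$, $\mathcal M_{n,d}\ge cR^2\ell^{-1/4}\kappa_0T^{-(d+3)/(2d+3)}$;*

*(c) if $\log d\ge C_*\sqrt{\log T\log\log T}$, then $\mathcal M_{n,d}\ge cR^2T^{-1/2}$.*

The two theorems together give the exact orders.

**Corollary 5.3.** *For $R\le\sigma_\varepsilon$,*
$$\mathcal M_{n,d}\asymp\begin{cases}R^2\,d^{-3/4}\sqrt{\log(d+1)}\;T^{-\frac{d+3}{2d+3}},&(d+1)^{5d}\le T,\\[3pt]R\sigma_\varepsilon/\sqrt n,&\log d\ge C_*\sqrt{\log T\log\log T}.\end{cases}$$
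*The estimators of Theorem 5.1 attain these orders without knowing $\mu$. In all other dimensions their risk is at most $C\ell^{1/4}\mathcal M_{n,d}$.*

## 6. Discussion

In the two ranges of Corollary 5.3, overparametrization costs at most an absolute constant relative to the distribution-free minimax risk. In between, our bounds differ by at most $C(\log T)^{1/4}$, and we do not know the exact order.

Lemma D.2 indicates the difficulty. It turns any large family of halfspaces with a margin and substantial orthogonal components into a lower bound. A better upper bound must therefore limit such families under every distribution. Similar questions arise in communication complexity; see arXiv:2612.35214 for recent progress on the inner product matrix.

Our tuning parameter depends on $R$, and we do not claim optimality when $R/\sigma_\varepsilon\to\infty$. We also do not address how to compute a global minimum.

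## APPENDIX A: APPROXIMATION RESULTS

For each $k\ge1$ there is a polynomial $s_k$ of degree less than $k$ such that, on $[-1,1]$,
$$0\le s_k\le1,\qquad|\mathbf 1\{t>0\}-s_k(t)|\le C(1+k|t|)^{-3}.\tag{A.1}$$
To obtain it, convolve $\mathbf 1\{\cos\alpha>0\}$ with the Jackson probability kernel proportional to $\{\sin(\lceil k/2\rceil\alpha/2)/\sin(\alpha/2)\}^4$, and set $t=\cos\alpha$. The kernel has mass at most $C(1+ku)^{-3}$ outside $[-u,u]$, which gives (A.1).

We also use the functional Busemann inequality (Dann, Paouris and Pivovarov, 2016, Theorem 1.2). For a bounded $f\ge0$ on $\mathbb R^D$ with $\int f\le1$, and $v$ uniform on $\mathbb S^d$, it gives
$$\Big\{\mathbb E\Big(\int_{v^\perp}f\Big)^D\Big\}^{1/D}\le\frac{\operatorname{vol}(\mathbb B^{D-1})}{\operatorname{vol}(\mathbb B^D)^{(D-1)/D}}\|f\|_\infty^{1/D}\le C\|f\|_\infty^{1/D}.\tag{A.2}$$

**Proof of Lemma 3.2.** Multiply the points of $\mu$ and $\mu'$ by independent factors uniform on $[1,2]$. Call the resulting measures $\bar\mu,\bar\mu'$, and let
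$$p(u)=(\bar\mu\times\bar\mu')\{|x\cdot y|\le u\}.$$
The quantity in the lemma is at most $p(4u)$. It therefore suffices to prove
$$p(u)\le C\Lambda^2\sqrt D\,u\tag{A.3}$$
for $u\ge r/D$.

For unit vectors $z,z'$ we have $|az-a'z'|^2=(a-a')^2+aa'|z-z'|^2$. Hence every ball of radius $r/2$ has $\bar\mu$-mass at most $r(\Lambda r)^d\le(\Lambda r)^D$, and likewise for $\bar\mu'$.

Let $\varphi_s$ be the density of $N(0,s^2I_D)$. If $|x-y|\le r/2$, then $\varphi_s(x)\le2^{D/2}e^{r^2/(8s^2)}\varphi_{\sqrt2s}(y)$. Average this over $y$ in the ball of radius $r/2$ about $x$, and use $\operatorname{vol}(\mathbb B^D)^{1/D}\asymp D^{-1/2}$. We obtain
$$\|\bar\mu*\varphi_s\|_\infty,\ \|\bar\mu'*\varphi_s\|_\infty\le(C\Lambda\sqrt D)^D\qquad\text{for }s\ge\frac r{2\sqrt D}.\tag{A.4}$$

*Step 1: thick slabs.* The bound (A.3) is trivial for $u>D^{-1/2}$. Suppose $r/\sqrt D\le u\le D^{-1/2}$. Put $f=\bar\mu*\varphi_u$, $f'=\bar\mu'*\varphi_u$ and
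$$I=\int_{|y|\le5}f'(y)\Big(\int_{y^\perp}f\Big)dy.$$
Hölder's inequality, (A.2) and (A.4) give
$$I\le\{\|f'\|_\infty5^D\operatorname{vol}(\mathbb B^D)\}^{1/D}\,C\|f\|_\infty^{1/D}\le C\Lambda^2\sqrt D.$$

For a unit vector $v$, we have $\int_{v^\perp}f=\int(2\pi u^2)^{-1/2}e^{-(x\cdot v)^2/(2u^2)}d\bar\mu(x)$. Fix $x,y$ with norms in $[1,2]$ and $|x\cdot y|\le u$. Let $y'=y+u\zeta$, where $\zeta\sim N(0,I_D)$. With probability at least $1/2-2/9$,
$$\zeta\cdot y\ge0,\qquad|\zeta|\le3\sqrt D,\qquad|x\cdot\zeta|\le6.$$
On this event $1\le|y'|\le5$ and $|x\cdot y'|/|y'|\le7u$. Thus $I\ge cp(u)/u$, which proves (A.3) for all $u\ge r/\sqrt D$.

*Step 2: high frequencies.* Let $\chi(\omega)=\iint e^{i\omega x\cdot y}d\bar\mu\,d\bar\mu'$, and suppose $2D\le\omega\le D/r$. By continuity, there is $\alpha\in[\omega,2\omega]$ with $\alpha/b=\omega$, where $b=1+D^2/\alpha^2\le2$. Put $s=\sqrt D/\alpha$, so that $s\ge r/(2\sqrt D)$. For independent standard Gaussian vectors $\xi,\zeta$, direct integration gives
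$$\mathbb Ee^{i\alpha(x+s\xi)\cdot(y+s\zeta)}=b^{-D/2}\exp\Big\{i\omega x\cdot y-\frac{D(|x|^2+|y|^2)}{2b}\Big\}.$$
Consequently,
$$\chi(\omega)=b^{D/2}\iint e^{i\alpha x\cdot y}f_1(x)f_2(y)\,dx\,dy,$$
where $f_1=(e^{D|x|^2/(2b)}\bar\mu)*\varphi_s$ and $f_2$ is defined likewise from $\bar\mu'$. By (A.4),
$$\|f_j\|_2^2\le\|f_j\|_1\|f_j\|_\infty\le e^{4D}(C\Lambda\sqrt D)^D.$$
Plancherel's theorem now yields
$$|\chi(\omega)|\le(4\pi/\alpha)^{D/2}\|f_1\|_2\|f_2\|_2\le(\Theta/\omega)^{D/2},$$
where $\Theta=C_1\Lambda^2D$ and $C_1\ge2$. Since $D\ge3$,
$$\int_{\Theta\le|\omega|\le D/r}|\chi(\omega)|\,d\omega\le\frac{2\Theta}{D/2-1}\le C\Lambda^2.\tag{A.5}$$

*Step 3: thin slabs.* The hypothesis gives $1/\Theta\ge r/(C_1\sqrt D)$. By Step 1 and the monotonicity of $p$, (A.3) holds for $u\ge1/(2\Theta)$ with a larger constant. Define $\Delta_\Omega(\omega)=(1-|\omega|/\Omega)_+$ and
$$F(\Omega)=\int\Delta_\Omega(\omega)\chi(\omega)\,d\omega=\Omega\iint\Phi(\Omega x\cdot y)\,d\bar\mu\,d\bar\mu'\ge0.$$
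Summing over dyadic slabs gives $F(2\Theta)\le C\Lambda^2\sqrt D$.

Let $r/D\le u<1/(2\Theta)$, $\Omega=1/u$ and $\beta=2-2\Theta/\Omega\in[1,2]$. The function
$$\Delta_\Omega-\beta\Delta_{2\Theta}+(\beta-1)\Delta_\Theta$$
is bounded by one in absolute value and vanishes outside $\Theta\le|\omega|\le\Omega$. Hence (A.5) gives $F(\Omega)\le2F(2\Theta)+C\Lambda^2$. Since $p(u)\le CuF(1/u)$, (A.3) follows. ∎

**Proof of Theorem 3.1.** We have $\phi_w(x)=|\tilde x|\sigma(w\cdot z)$, where $z=\tilde x/|\tilde x|$ and $|\tilde x|\le\sqrt2$. We may therefore take $\mu$ on $\mathbb S^d$ and work with the kernel $\sigma(w\cdot z)$. First fix a probability measure $\mu'$ for $w$.

*Partition.* Let $J$ be the largest integer with $2^J\rho\le D^{-1/2}$. Put $r_j=2^{-j}\rho$ and $\tau_j=r_j/D$. For $j=J,J-1,\dots,1$ in turn, do the following. As long as some cap of radius $r_j$ has unassigned $\mu$-mass greater than $\rho^d$, make its unassigned part a cell of level $j$. This creates at most $\rho^{-d}$ cells in total. Divide the rest of the sphere into at most $(C/\rho)^d$ cells of level $0$, each inside a cap of radius $\rho$.

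Let $\mu_j$ be the restriction of $\mu$ to the cells of level at most $j$. Construct cells and measures $\mu_j'$ from $\mu'$ in the same way. For $j<J$, both $\mu_j$ and $\mu'_j$ give mass at most $\rho^d$ to every cap of radius $r_{j+1}$. Lemma 3.2 applies with $r=r_{j+1}$ and $\Lambda=2^{j+1}$. Summing over dyadic slabs, we obtain
$$\iint(1+|w\cdot z|/\tau_j)^{-4}d\mu_j\,d\mu_j'\le C4^j\sqrt D\,\tau_j.\tag{A.6}$$

*A kernel of low rank.* Fix $w$ and a $z$-cell of level $j$, and write $t=w\cdot z$. Either $\sigma(t)$ is linear in $z$ on the cell, or $|t|\le2r_j$ throughout the cell. In the second case, approximate $\sigma(t)$ by $t\,s_D(t/(2r_j))$. By (A.1), in both cases a polynomial in $z$ of degree at most $D$ has error at most
$$C\tau_j(1+|t|/\tau_j)^{-2}.$$
Use this approximation when the level of $z$ is at least that of $w$. Otherwise exchange the roles of $z$ and $w$.

The resulting kernel is a sum of two kernels. One is piecewise polynomial in $z$ on the $z$-cells, and the other is piecewise polynomial in $w$ on the $w$-cells. As $\binom{2D}D\le4^D$, its rank is at most $N_0=(C/\rho)^d$. By (A.6), its squared error in $L^2(\mu\times\mu')$ is at most
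$$C\sum_{j<J}4^j\sqrt D\,\tau_j^3+C\tau_J^2\le C\rho^3D^{-5/2}+C\rho^4/D\le C\rho^3D^{-5/2}=:a^2.$$
Here we used $2^{-J}<2\rho\sqrt D$ and $\rho\le D^{-3/2}$.

*Uniformity in $w$.* For every $\mu'$ we have found a projection $P$ of rank at most $N_0$ with $\int\langle\phi_w,(I-P)\phi_w\rangle\,d\mu'\le a^2$. Apply the minimax theorem on the compact convex set $\{0\preceq P\preceq I,\ \operatorname{tr}P\le N_0\}$. It gives one $P$ in this set with $\langle\phi_w,(I-P)\phi_w\rangle\le a^2$ for all $w$. Let $V$ be spanned by the eigenvectors of $P$ with eigenvalue at least $1/2$. Then $\dim V\le2N_0$ and $\operatorname{dist}(\phi_w,V)^2\le2a^2$. ∎

## APPENDIX B: COMPLEXITY RESULTS

Write $h_w(x)=\mathbf 1\{w\cdot\tilde x>0\}$.

**Lemma B.1.** *Let $0<\delta\le1$, and let $\mu$ be a probability measure on $\mathbb B^d$. There is a set $W\subset\mathbb S^d$ of at most $(C_2/\delta)^d$ points such that every $w\in\mathbb S^d$ has some $w'\in W$ with*
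$$\|h_w-h_{w'}\|_\mu^2\le\delta,\qquad\|\phi_w-(w\cdot\tilde x)h_{w'}\|_\mu\le C\delta^{3/2}.$$

**Proof.** We use Haussler's packing lemma in the sampling form of Mustafa (2016). If a family has VC dimension at most $D$ and its pairwise symmetric differences have probability greater than $\delta$, then its size is at most twice its largest number of traces on $CD/\delta$ points. The statement for finite set systems extends to any probability measure by empirical approximation.

Any $M\ge D$ central hyperplanes divide $\mathbb S^d$ into at most $(CM/d)^d$ faces. Homogeneous halfspaces therefore have $\delta/2$-nets of size $(C_2/\delta)^d$ under every probability measure on the sphere.

Take such a net for the average of the uniform measure and the law of $\tilde X/|\tilde X|$, where $X\sim\mu$. Then $\mu(h_w\ne h_{w'})\le\delta$ and $|w-w'|\le\pi\delta$. Where $h_w\ne h_{w'}$, we have $|w\cdot\tilde x|\le|(w-w')\cdot\tilde x|\le C\delta$. Both claims follow. ∎

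The next lemma is the standard chaining bound for small balls, due to Talagrand; see Ledoux (1996).

**Lemma B.2.** *Let $\mathcal S$ lie in the centered ball of radius $a$, and let $H,N\ge1$. Suppose that, for each $j\ge1$, $\mathcal S$ is covered by at most $Ne^{Hj}$ balls of radius $a2^{-j}$. Then*
$$\mathbb P\Big(\sup_{f\in\mathcal S}|\langle G,f\rangle|\le Ca\sqrt H\Big)\ge e^{-N}.$$

**Proof.** Discard the balls that miss $\mathcal S$, and take the origin as the only center of level $0$. Join each center of level $j$ to a center of level $j-1$ by a vector $v$ of length at most $3a2^{-j}$. Each inequality $|\langle G,v\rangle|\le3a2^{-j}\sqrt{8Hj}$ fails with probability at most $e^{-4Hj}$.

By Šidák's (1967) inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. All the inequalities thus hold with probability at least $\exp(-2N\sum_{j\ge1}e^{-3Hj})\ge e^{-N}$. Summing along chains finishes the proof. ∎

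**Proof of Lemma 4.2.** Let $\mathcal K=\{h:\sup_w|\langle h,Q\phi_w\rangle|\le\eta\}$ and
$$A=\|G-QG\|_\mu+\operatorname{dist}(G,\mathcal K).$$
If $h$ is the point of $\mathcal K$ nearest to $G$, then
$$\langle G,f\rangle=\langle G-QG,f\rangle+\langle G-h,Qf\rangle+\langle h,Qf\rangle,$$
which gives the inequality.

The function $\operatorname{dist}(\cdot,\mathcal K)$ is 1-Lipschitz and vanishes at $G$ with probability at least $e^{-N}$. By Gaussian concentration, its mean is at most $\sqrt{2N}$ and its fourth moment is at most $CN^2$. Finally, $\|G-QG\|_\mu^2$ is chi-squared with at most $N$ degrees of freedom. ∎

**Proof of Proposition 4.3.** (a) Take $V=\{0\}$. The class $\{\phi_w\}$ contains zero, so symmetry and the Sudakov–Fernique inequality give
$$\mathbb E\sup_w|\langle G,\phi_w\rangle|\le2\,\mathbb E\sup_w\langle G,w\cdot\tilde x\rangle\le2\sqrt2.$$
Now apply Markov's inequality.

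(b) Let $p_k(t)=\int_{-1}^ts_k$ and $q_w(x)=\sqrt2\,p_k(w\cdot\tilde x/\sqrt2)$. For $|t|\le1$,
$$\sigma(t)-p_k(t)=\int_{-1}^1\{\mathbf 1(b>0)-s_k(b)\}\,\mathbf 1(t>b)\,db.$$
By (A.1), it follows that
$$\phi_w-q_w\in(C/k)\operatorname{conv}\{\pm h_{w'}:w'\in\mathbb S^d\}.\tag{B.1}$$

Suppose first that $N\ge C_3^d$, with $C_3$ large. Put
$$k=\lfloor d(N/2)^{1/d}/(2e)\rfloor\ge d,\qquad\delta=C_2(N/2)^{-1/d}\le1.$$
Let $V$ be spanned by the polynomials in $x$ of degree at most $k$ and the functions $h_{w'}$, $w'\in W$, from Lemma B.1. Then $\dim V\le(2ek/d)^d+N/2\le N$ and $Qq_w=0$. By Lemma B.1, the set $\{Qh_w\}$ satisfies Lemma B.2 with $a=\sqrt\delta$ and $H=2d$. By (B.1), we may take
$$\eta=C\sqrt{d\delta}/k\le Cd^{-1/2}N^{-3/(2d)}.$$

Suppose next that $N<C_3^d$. It suffices to obtain $\eta=C\sqrt d/\log N$. We use the tensor feature map, as in the kernel method of Goel et al. (2017). Since $|p_k|\le2$ on $[-1,1]$, its Chebyshev expansion shows that its monomial coefficients have absolute sum at most $C^k$.

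For each $j\le k$, the map $u\mapsto u\cdot(\tilde x/\sqrt2)^{\otimes j}$ into $L^2(\mu)$ has Hilbert–Schmidt norm at most one. Removing its first $M$ left singular directions leaves operator norm at most $M^{-1/2}$. Taking $M=\lceil2k^4C^{2k}\rceil$ gives a space $V$ with $\dim V\le C_4^k$ and $\sup_w\|Qq_w\|_\mu\le k^{-2}$.

Choose $k=\lfloor\log N/\log C_4\rfloor$. If $k=0$, part (a) suffices. Otherwise consider
$$\mathcal S=\{Qh_w\}\cup\{kQq_w\},$$
which lies in the unit ball. At radius $2^{-j}$, its first part needs at most $(C4^j)^d$ balls. Its second part needs one ball if $2^j\le k$. If $2^j>k$, it needs at most $(C4^j)^D$ balls, because $w\mapsto kQq_w$ is $\sqrt2k$-Lipschitz. Lemma B.2 with $H=CD$ and (B.1) give $\eta=C\sqrt D/k$.

(c) Choose $\rho=CN^{-1/d}$ so that the space $V$ of Theorem 3.1 has dimension at most $N$. For large $d$ we have $\rho\le CD^{-2}\le D^{-3/2}$, so that theorem applies. The set $\mathcal S=\{Q\phi_w\}$ lies in the ball of radius $a=C\rho^{3/2}D^{-5/4}$.

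Apply Lemma B.1 with $\delta=c(a2^{-j})^{2/3}$. Every point of $\mathcal S$ is within $a2^{-j-1}$ of one of the spaces $\{Q((u\cdot\tilde x)h_{w'}):u\in\mathbb R^D\}$, $w'\in W$. In each of these spaces, cover the ball of radius $2a$ by balls of radius $a2^{-j-1}$. This covers $\mathcal S$ at radius $a2^{-j}$ with at most
$$(CD^{5/6}2^j/\rho)^d(C2^j)^D\le Ne^{CjD\log D}$$
balls. Lemma B.2 gives $\eta=Ca\sqrt{D\log D}$, as claimed. ∎

## APPENDIX C: GENERALIZATION RESULTS

**Proof of Theorem 5.1.** *Step 1: an admissible pair.* We claim that some admissible pair satisfies
$$N\le CTr_n,\qquad\eta\le C\sqrt T\,r_n=C\kappa T^{-3/(4d+6)}.\tag{C.1}$$
Take $N=2Tr_n=2\kappa T^{d/(2d+3)}$. Since $\kappa\ge cd^{-3/4}$, we have $N^{-3/(2d)}\le CT^{-3/(4d+6)}$.

If $\kappa=\kappa_0$, then $N\ge2T^{1/5}/\sqrt{\log T}\ge2$ and $\log N\ge c\log T$. Proposition 4.3(a) and (b) give (C.1).

If $\kappa=\kappa_1$ and $d$ exceeds a large absolute constant, then $T^{d/(2d+3)}\ge D^{2d+1}$. Thus $N\ge D^{2d}$, and Proposition 4.3(c) gives (C.1). For the remaining bounded values of $d$ we have $\kappa_1\asymp\kappa_0$, so the pair constructed for $\kappa_0$ suffices.

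*Step 2: empirical error and norm.* Condition on the design. By Carathéodory's theorem, $f^*$ agrees on the sample with a convex combination of $n+1$ functions $\pm R\phi_w$. The average of $m$ independent draws from this combination has expected squared empirical error at most $2R^2/m$. Under either condition on $m$, there is therefore a network $g_0$ of width $m$ and scaled variation norm at most $R$ with
$$e_0^2:=\|g_0-f^*\|_n^2\le R^2r_n.$$

Write $\hat g=g(\hat\theta;\cdot)$, $\hat\nu=\nu(\hat\theta)$ and $e_1=\|\hat g-f^*\|_n$. The process $f\mapsto n^{-1}\sum_i\varepsilon_if(X_i)$ equals $\sigma_\varepsilon n^{-1/2}\langle G,f\rangle$ for a standard Gaussian vector $G$ in the empirical $L^2$ space. Moreover, $\sigma_\varepsilon n^{-1/2}\le RT^{-1/2}$. Comparing the criterion at $\hat g$ and $g_0$ and using Lemma 4.2 gives
$$\frac{e_1^2}2+\lambda_n\hat\nu\le\frac{e_0^2}2+\lambda_nR+\frac R{\sqrt T}\{A(e_1+e_0)+\eta(\hat\nu+R)\}.$$
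By (C.1), we can fix $C_0$ so that $\lambda_n\ge2R\eta/\sqrt T$. Then, simultaneously for all global minimizers,
$$\frac{e_1^2}4+\frac{\lambda_n\hat\nu}2\le\frac{3e_0^2}4+\frac{3\lambda_nR}2+\frac{2R^2A^2}T.$$
As $\mathbb EA^4\le C(Tr_n)^2$, every design satisfies
$$\mathbb E(e_1^2\mid X_1,\dots,X_n)\le CR^2r_n,\qquad\mathbb E(\hat\nu^2\mid X_1,\dots,X_n)\le CR^2.\tag{C.2}$$

*Step 3: population error.* Let $Z=\sup_{f\in\mathcal F_1}(\|f\|_\mu^2-3\|f\|_n^2)\ge0$. We use offset symmetrization (Liang, Rakhlin and Sridharan, 2015). Introduce an independent copy of the design and write $u-3v=2(u-v)-(u+v)$. With independent random signs $\xi_i$, this gives
$$\mathbb EZ\le2\,\mathbb E\sup_{f\in\mathcal F_1}\Big\{\frac2n\sum_i\xi_if(X_i)^2-\|f\|_n^2\Big\}.$$

The contraction inequality holds with an additive term that does not depend on the signs, by its usual coordinatewise proof. Since $|f|\le\sqrt2$, we may replace $2f(X_i)^2$ in the signed sum by $4\sqrt2f(X_i)$. By Jensen's inequality, we may then replace the signs by $\sqrt{\pi/2}$ times standard Gaussian variables. Lemma 4.2, (C.1) and $T\le n$ yield
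$$\mathbb EZ\le2\,\mathbb E\sup_{t\ge0}\Big\{\frac{C(At+\eta)}{\sqrt n}-t^2\Big\}\le C\Big(\frac Nn+\frac\eta{\sqrt n}\Big)\le Cr_n.$$

By homogeneity, $\|\hat g-f^*\|_\mu^2\le3e_1^2+Z(\hat\nu+R)^2$. Since $Z$ depends only on the design, (C.2) completes the proof. ∎

## APPENDIX D: PROOFS OF THE LOWER BOUNDS

Throughout this appendix, $T=nR^2/\sigma_\varepsilon^2$. Padding a design with zeros shows that $\mathcal M_{n,d}$ is nondecreasing in $d$.

### D.1. Low dimensions

**Lemma D.1.** *Let $\psi$ be a symmetric random element of $\mathcal F_1$ with $\|\psi\|_\mu=a>0$. Let $H\ge16$, and let $s\ge1$ be an integer. Suppose that $Ta^2\le Hs^2/10$ and that, for every possible value $\psi'$ of $\psi$,*
$$\mathbb E\exp(H\langle\psi,\psi'\rangle/a^2)\le1+1/s.\tag{D.1}$$
*Then $\mathcal M_{n,d}\ge cR^2a^2/s$.*

**Proof.** Let $S$ be the sum of $s$ independent copies of $\psi/a$. Call a value of $S$ *good* if
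$$\big|\|S\|_\mu^2-s\big|\le s/4,\qquad\mathbb E_\psi e^{H\langle S,\psi\rangle/a}\le4e.$$
By symmetry and (D.1), $\mathbb E\langle\psi,\psi'\rangle^2/a^4\le2/(sH^2)$. Hence $\operatorname{Var}\|S\|_\mu^2\le4s/H^2$, and the first condition fails with probability at most $1/4$. The left side of the second condition has mean at most $(1+1/s)^s\le e$. Thus $S$ is good with probability at least $1/2$.

Fix a good $S$, and let $S'$ be an independent sum. If $S'$ is good and $\|S-S'\|_\mu^2\le s/2$, then $\langle S,S'\rangle\ge s/2$. This has probability at most $(4e)^se^{-Hs/2}\le e^{-Hs/4}$. Greedy selection therefore gives at least $e^{Hs/4}/2\ge e^{Hs/5}$ good sums with pairwise squared distances greater than $s/2$.

The corresponding functions $RaS/s$ lie in $\mathcal F_R$ and have pairwise squared distances at least $R^2a^2/(2s)$. The Kullback–Leibler divergence of each sample law from the law under $f^*=0$ is at most $5Ta^2/(8s)\le Hs/16$. Fano's inequality gives the claim. ∎

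**Proof of Theorem 5.2(a).** Let $X=(U,Z)/\sqrt d$, where $U$ and the $d-1$ coordinates of $Z$ are independent with density $(1-|t|)_+$. Their characteristic function is $\Phi$. Fix a nonzero, smooth, even function $h$ with $0\le h\le1$, supported in $E=\{1\le|\omega|\le2\}$. Let $\psi_0(t)=\int h(\omega)e^{i\omega t}d\omega$.

For $0<\rho\le1$, set $\Omega=4\sqrt d/\rho$ and consider the ridgelets
$$\Psi_{v,b}=\psi_0(\Omega U+v\cdot Z-b).$$
Draw $v$ uniformly from $[-1/\rho,1/\rho]^{d-1}$ and, independently, $b$ uniformly from $[-\Omega/4,\Omega/4]$.

*Norms.* The identity $\psi_0(t)=\int\psi_0''(u)\sigma(t-u)\,du$ gives $\gamma(\Psi_{v,b})\le C\sqrt d\,\Omega$. By Chebyshev's inequality, $|v\cdot Z|\le\Omega/4$ with probability at least $5/6$. On this event, the conditional density of $\Omega U+v\cdot Z-b$ is at least $1/(4\Omega)$ on $[-1,1]$. Thus $\|\Psi_{v,b}\|_\mu^2\ge c/\Omega$. With an independent random sign, it follows that
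$$\psi=\pm a\Psi_{v,b}/\|\Psi_{v,b}\|_\mu\in\mathcal F_1\qquad\text{for }a=c\rho^{3/2}d^{-5/4}.$$

*Correlations.* Fix $(v',b')$. The Fourier representation of $\psi_0$ gives
$$\Omega\langle\Psi_{v,b},\Psi_{v',b'}\rangle=\int_Ek_v(\omega)e^{-i\omega b}d\omega,$$
where $k_v$ is supported in $E$, does not depend on $b$, and satisfies
$$|k_v(\omega)|\le\int\Omega\,\Phi(\Omega(\omega-\omega'))\prod_{i=1}^{d-1}\Phi(\omega v_i-\omega'v_i')\,d\omega'.$$
We have $\int\Phi=2\pi$ and $\int\Phi^{2j}\le C/\sqrt j$ for $j\ge1$. For $\omega\in E$, Jensen's inequality therefore gives
$$\mathbb E_v|k_v(\omega)|^{2j}\le(2\pi)^{2j}(C\rho/\sqrt j)^{d-1}.$$
By Plancherel's theorem and Hölder's inequality,
$$\int\Big|\int_Ek_v(\omega)e^{-i\omega b}d\omega\Big|^{2j}db\le2\pi\|k_v\|_1^{2j-2}\|k_v\|_2^2\le C^j\int_E|k_v|^{2j}.$$
The density of $b$ is at most $\rho$. Hence $\varrho=\langle\psi,\psi'\rangle/a^2$ satisfies
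$$\mathbb E\varrho^{2j}\le C_1^{2j}(C\rho)^dj^{-(d-1)/2}$$
for some $C_1\ge1$, and its odd moments vanish.

Put $H=16+(d-1)\log d/(4C_1)$, so that $H\asymp d\log D$. Splitting the exponential series at $j=\sqrt d$ gives
$$\mathbb Ee^{H\varrho}-1\le(C\rho)^d\big\{(C_1H)^{2\sqrt d}+e^{C_1H}d^{-(d-1)/4}\big\}\le(C\rho)^d.$$
Thus (D.1) holds for $\rho=cs^{-1/d}$. This choice gives $a^2=c'd^{-5/2}s^{-3/d}$, and we may assume $c'\le1/10$.

*Choice of $s$.* Let $B=T/(d^{5/2}H)$. Since $T\ge e^d$, we have $B\ge c$. Take $s=\lceil B^{d/(2d+3)}\rceil\le CB^{d/(2d+3)}$. Then $Ta^2\le Hs^2/10$, and Lemma D.1 gives
$$\mathcal M_{n,d}\ge cR^2d^{-5/2}B^{-\frac{d+3}{2d+3}}\ge cR^2d^{-5/4}\sqrt H\;T^{-\frac{d+3}{2d+3}}.$$
This proves (a). ∎

### D.2. High dimensions

Let $Z$ be a random vector in $\mathbb B^{d_0}$. Call $\mathbf 1\{w\cdot\tilde Z>0\}$ a *$\Lambda$-gate* if $|w|\le\Lambda$ and $|w\cdot\tilde Z|\ge1$ almost surely.

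**Lemma D.2.** *Let $\chi_1,\dots,\chi_M$ be $\{0,1\}$-valued functions of $Z$, each a $\Lambda$-gate or a difference of two $\Lambda$-gates. Let $0<\alpha\le1$, and let $\Pi$ be an orthogonal projection in the $L^2$ space of $Z$. Suppose that the functions $\Pi\chi_j$ are orthogonal and that*
$$\mathbb E\chi_j\le\alpha,\qquad\|\Pi\chi_j\|^2\ge\alpha/16,\qquad M\ge\sqrt T,\qquad T\alpha\ge144\Lambda^4.$$
*Then, for every integer $1\le p\le\min(d-d_0,\Lambda^2)$,*
$$\mathcal M_{n,d}\ge cR^2\frac{\sqrt{\alpha p}}{\Lambda\sqrt T}.$$

**Proof.** Let $X=(Z,e_I)/\sqrt2$, where $e_I$ is a uniformly chosen coordinate vector of $\mathbb R^p$, independent of $Z$. For a $\Lambda$-gate and $\xi\in\{\pm1\}^p$,
$$\sigma(w\cdot\tilde Z+\xi\cdot e_I)-\sigma(w\cdot\tilde Z)=\xi_I\,\mathbf 1\{w\cdot\tilde Z>0\}.$$
Hence $\chi_j(Z)\xi_I$ agrees almost surely with a function of $X$ in $\mathcal F_{12\Lambda}$.

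Put $\beta=R\sqrt{p/(T\alpha)}$ and $s=\lfloor R/(12\Lambda\beta)\rfloor$. The hypotheses give $1\le s\le M$. For each array $\xi\in\{\pm1\}^{s\times p}$, the function
$$f_\xi=\beta\sum_{j\le s}\chi_j(Z)\,\xi_{jI}$$
is represented in $\mathcal F_R$. If two arrays differ in one entry, the Kullback–Leibler divergence between their sample laws is at most $2n\beta^2\alpha/(p\sigma_\varepsilon^2)=2$.

The functions $u_{ji}=(\Pi\chi_j)\mathbf 1\{I=i\}$ are orthogonal, and $\langle f_\xi,u_{ji}\rangle=\beta\xi_{ji}\|u_{ji}\|^2$. Estimate $\xi_{ji}$ by the sign of $\langle\hat f,u_{ji}\rangle$. By Bessel's inequality, each wrong sign contributes at least $\beta^2\|u_{ji}\|^2\ge R^2/(16T)$ to the loss. Assouad's lemma gives $\mathcal M_{n,d}\ge cspR^2/T$, which is the claim. ∎

For bounded $T$, parts (b) and (c) of Theorem 5.2 follow from part (a) with $d=1$. We may thus assume that $T$ exceeds a large absolute constant.

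Both constructions use independent random signs $z_{ji}$, for $j\le K$ and $i\le L$, with $K$ even. For $y\in\{1,\dots,L\}^K$, put
$$t_y=\sum_{j\le K}z_{jy_j}\in2\mathbb Z,\qquad P_y=\prod_{j\le K}z_{jy_j}=(-1)^{(K-t_y)/2}.$$
Degrees below refer to the orthonormal basis of multilinear monomials in the $z_{ji}$.

**Proof of Theorem 5.2(b).** Let $K=2\lceil\log T\rceil$. For $d\le\log T$, the claim follows from (a). For $\log T<d<32K$, apply (a) in dimension $\lfloor\log T\rfloor$. This gives the lower bound $cR^2(\log T)^{-3/4}T^{-1/2}$, which suffices.

For $d\ge32K$, take $L=16$ and $Z=(z_{ji})/\sqrt{16K}$. Let
$$\chi_y=\mathbf 1\{t_y=0\}=\mathbf 1\{t_y+1>0\}-\mathbf 1\{t_y-1>0\}.$$
This is a difference of two $5K$-gates, and $\alpha=\mathbb E\chi_y\asymp K^{-1/2}$. Let $\Pi$ project onto degrees at least $K/2$. Since $\chi_yP_y=(-1)^{K/2}\chi_y$, complementary monomials in the variables $z_{jy_j}$ have coefficients of equal absolute value. Hence $\|\Pi\chi_y\|^2\ge\alpha/2$.

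At most $2^K16^{K/2}=8^K$ words agree with a given word in $K/2$ or more places. Greedy selection gives $2^K\ge\sqrt T$ words that pairwise agree in fewer than $K/2$ places. Their functions $\Pi\chi_y$ share no monomial and are therefore orthogonal. Lemma D.2 with $p=\min(d-16K,K^2)$ gives
$$\mathcal M_{n,d}\ge cR^2K^{-1/4}\min(1,\sqrt d/K)\,T^{-1/2},$$
which proves (b). ∎

**Proof of Theorem 5.2(c).** Let $K$ be the least even integer with $K^K\ge T$. Put $L=K$ and $B=\lceil\sqrt K\rceil$. The polynomial
$$q(t)=\pm\prod_{j\text{ odd},\ |j|<2B}(t-j)$$
has degree $2B$ and satisfies $|q|\ge1$ on the even integers. Its sign alternates along the even integers in $[-2B,2B]$. Choose the overall sign so that $\operatorname{sign}q(t_y)=P_y$ whenever $|t_y|\le2B$. By Chebyshev's inequality, this event has probability at least $3/4$.

Let $\chi_y=\mathbf 1\{q(t_y)>0\}$, so that $\mathbb E\chi_yP_y\ge1/4$. Let $\Pi$ project onto degree exactly $K$. The $K^K$ functions $\Pi\chi_y$ are multiples of the distinct monomials $P_y$. They are thus orthogonal, with squared norms at least $1/16$.

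Let $Z$ list the $d_0\le(K^2+1)^{2B}$ multilinear monomials of degree at most $2B$, each divided by $\sqrt{d_0}$. The coefficients of $q(t_y)$ have absolute sum at most $(K+2B)^{2B}$. Hence every $\chi_y$ is a $\Lambda$-gate with $\Lambda=d_0(K+2B)^{2B}$. Since $K\log K\le C\log T$,
$$d_0+\Lambda^2\le\exp(C\sqrt K\log K)\le\exp\big(C_*\sqrt{\log T\log\log T}\big).$$
This is at most $d$ by hypothesis, and it also gives $144\Lambda^4\le T$ for large $T$. Lemma D.2 with $\alpha=1$ and $p=\Lambda^2$ yields $\mathcal M_{n,d}\ge cR^2T^{-1/2}$. ∎

## REFERENCES

Aspnes, J., Beigel, R., Furst, M. and Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica* 14.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* 18.

Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

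Cohen, A., Pohoata, C. and Zakharov, D. (2024). Lower bounds for incidences. arXiv:2409.07658.

Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.

Dann, S., Paouris, G. and Pivovarov, P. (2016). Bounding marginal densities via affine isoperimetry. *Proc. Lond. Math. Soc.* 113. arXiv:1501.02048.

Goel, S., Kanade, V., Klivans, A. and Thaler, J. (2017). Reliably learning the ReLU in polynomial time. *COLT*.

Guth, L., Solomon, N. and Wang, H. (2019). Incidence estimates for well spaced tubes. *Geom. Funct. Anal.* 29.

*Inner product is hard for randomized PP protocols* (2026). arXiv:2612.35214.

Ledoux, M. (1996). Isoperimetry and Gaussian analysis. *Lecture Notes in Math.* 1648.

Li, W., Liu, F. and Shi, L. (2026). Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: Approximation and path-norm controlled generalization. arXiv:2605.18468.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

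Liu, F., Dadi, L. and Cevher, V. (2024). Learning with norm constrained, over-parameterized, two-layer neural networks. *J. Mach. Learn. Res.* 25.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* 177.

Mustafa, N. H. (2016). A simple proof of the shallow packing lemma. *Discrete Comput. Geom.* 55.

Parhi, R. and Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* 69.

Rao, A. and Yehudayoff, A. (2022). Anti-concentration and the exact gap-Hamming problem. arXiv:2201.01374.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62.

Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.* 24.

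Wang, H. and Lin, W. (2021). Harmless overparametrization in two-layer neural networks. arXiv:2106.04795. Revised as *Nonasymptotic theory for two-layer neural networks: Beyond the bias–variance trade-off*.

Wu, L. and Long, J. (2022). A spectral-based analysis of the separation between two-layer neural networks and linear methods. *J. Mach. Learn. Res.* 23.

Yang, Y. and Zhou, D.-X. (2024). Nonparametric regression using over-parameterized shallow ReLU neural networks. *J. Mach. Learn. Res.* 25. arXiv:2306.08321.
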